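\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Optimal Leakage Exponent of Additive Secret-Key Generation from Long I.I.D. Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AAA method generates a secret key by adding up packets that the users already share. This paper studies what addition can achieve if each packet is first multiplied by a fixed public binary matrix. There are $n$ packets of $B$ bits. The pairs formed by a packet and Eve's observation of it are i.i.d., with an arbitrary law that may depend on the matrices. For every $\eta>0$ there is $c>0$ such that, once $n$ exceeds a threshold independent of $B$, one choice of matrices yields an $L$-bit key that leaks at most $B/n^{1-\eta}$ bits in total, for every law whose conditional entropy per packet is at least $L/n+B/n^{c}$. So the secret-key capacity is approached universally, without a seed, by a number of packets that does not grow with their length. The exponent of $n$ in the leakage is optimal for $n\le B-h$, since every choice of matrices leaks at least $\min\{L,\lfloor (B-h)/n\rfloor\}$ bits for some law of conditional entropy at least $h$. The proof uses the polynomial Freiman--Ruzsa theorem to polarize arbitrary leakage into linear leakage at a speed independent of $B$. The matrices come from a one-time random choice, and the constants are far from practical.
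\end{abstract}

\begin{IEEEkeywords}
Secret-key generation, seedless privacy amplification, linear extractors, polarization.
\end{IEEEkeywords}

\section{Introduction}
The accumulative, adaptable and additive (AAA) method \cite{Hua1} takes as its key the XOR of bits from packets already exchanged between users. Hua \cite{Hua2} studied the case where Eve learns a part of each packet. In that model, Eve's uncertainty about the $i$th packet is a subspace of dimension $l_i$. It is argued there that an $L$-bit key is likely to have equivocation $\min(L,\sum_i l_i)$, the largest value possible, because noise puts these subspaces in general position.

The users control neither of these assumptions. Soft information at Eve is not described by a subspace. And if Eve always misses the same half of the bits, then the XOR of many packets is no more secret than one packet. This raises the question of whether some fixed additive rule collects nearly all of Eve's uncertainty, whatever form it has, and how many packets such a rule needs. The examples in \cite{Hua2} involve tens of packets, and payloads of up to 12,000 bits. So the relevant regime is one where the number $n$ of packets is much smaller than their length $B$.

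The known universal linear methods do not cover this regime. Universal hashing \cite{BBCM} needs a seed on which the source and Eve's channel do not depend. The guarantees for seedless linear methods \cite{Csiszar}, \cite{HU}, \cite{DGSX} either fix the alphabet or need $n$ to grow with $B$. A union bound over sources is not available either, since an additive rule has only $nLB$ binary parameters while a source has at least $2^B-1$ real ones.

This paper answers the question for i.i.d. packets and observations. Section \ref{sec:performance} states that $\mathrm{poly}(1/\delta)$ packets, regardless of $B$, bring a fixed additive rule within $\delta B$ bits per packet of capacity. It also shows that at a fixed rate below capacity, and for $n$ up to order $B$, the least possible worst-case leakage is $Bn^{-1+o(1)}$ bits. Section \ref{sec:analysis} gives the construction and its analysis. The main outside ingredient is the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao \cite{GGMT}. Section \ref{sec:comparison} compares the result with earlier methods.

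\section{Performance of Additive Key Generation}\label{sec:performance}
A \emph{source} on a finite-dimensional $\F$-vector space $W$ is a pair $Z=(X,E)$, where $X\in W$ is a packet and $E$ is Eve's observation. Its entropy and deficiency, in bits, are
\begin{equation}
H(Z)\doteq\HH(X|E),\qquad D(Z)\doteq\dim W-H(Z).
\end{equation}
Let $(X_i,E_i)$, $i=1,\cdots,n$, be independent copies of a source on $\F^B$. Given public matrices $\bG_i\in\F^{L\times B}$, the key and its equivocation are
\begin{equation}\label{eq:key}
K\doteq\sum_{i=1}^n\bG_iX_i,\qquad \epsilon_n^{(L)}\doteq\HH(K|E_1,\cdots,E_n).
\end{equation}
The users only store the running sum, and they exchange no messages. The AAA method is the case where $\bG_i$ selects $L$ bits of the packet. We call $L-\epsilon_n^{(L)}$ the \emph{leakage}. It is the sum of Eve's information about $K$ and the nonuniformity $L-\HH(K)$. For every function of the packets, additive or not, $\epsilon_n^{(L)}\le\min\{L,nH(Z)\}$.

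\subsection{Independent Packets with Arbitrary Leakage}

\subsubsection{Achievability}
\begin{Theorem}\label{th:main}
For every $0<\eta\le\frac12$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $B\ge1$ and $1\le L\le nB$, there are matrices $\bG_1,\cdots,\bG_n$ such that, simultaneously for all sources $Z$ on $\F^B$,
\begin{equation}\label{eq:weak}
\epsilon_n^{(L)}\ge\min\{L,nH(Z)\}-Bn^{1-c},
\end{equation}
and
\begin{equation}\label{eq:strong}
H(Z)\ge\frac Ln+\frac{B}{n^{c}}\quad\Longrightarrow\quad L-\epsilon_n^{(L)}\le\frac{B}{n^{1-\eta}}.
\end{equation}
Such matrices can be sampled in time polynomial in $nB$, with a failure probability that tends to zero as $n\to\infty$.
\end{Theorem}

The proof is in section \ref{sec:analysis}. Note that the source is chosen after the matrices. Also note that the bound in \eqref{eq:strong} is not normalized: the whole key, which may be as long as a constant fraction of all $n$ packets, leaks only a small fraction of one packet.

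\subsubsection{Converse}
\begin{Theorem}\label{th:converse}
For any $\bG_1,\cdots,\bG_n$ and $0\le h\le B$, there is a source with $H(Z)\ge h$ and
\begin{equation}
L-\epsilon_n^{(L)}\ge t\doteq\min\left\{L,\left\lfloor\frac{B-h}{n}\right\rfloor\right\}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Let $X$ be uniform, and let $E$ consist of the first $t$ bits of each of $\bG_1X,\cdots,\bG_nX$. Then $H(Z)\ge B-nt\ge h$, and Eve can compute the first $t$ bits of $K$.
\end{IEEEproof}

Since $\eta$ is arbitrary, the two theorems give the following.

\begin{Corollary}\label{co:minimax}
Fix $0<R<\theta<1$ and let $L=\lfloor RnB\rfloor$. As $n\to\infty$, uniformly over $B\ge n/(1-\theta)$,
\begin{equation}
\min_{\bG_1,\cdots,\bG_n}\ \sup_{Z:\,H(Z)\ge\theta B}\left(L-\epsilon_n^{(L)}\right)=Bn^{-1+o(1)}.
\end{equation}
\end{Corollary}

\subsubsection{Discussion}
For fixed $R<\theta$, a constant number of packets makes the leakage an arbitrarily small fraction of $B$. To make the leakage itself tend to zero as $B\to\infty$, more than $(1-\theta)B$ packets are necessary, and $B^{1+o(1)}$ packets are sufficient.

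Independent fading and packet loss are covered, since the channel state can be included in $E$. For example, let uniform packets be missed with probability $\frac12$, and let $M$ be the number missed. Then $\epsilon_n^{(L)}\le\EE\min\{L,BM\}$, which for $L=nB/2$ is $L-\Theta(B\sqrt n)$. Hence $c$ in \eqref{eq:weak} cannot exceed $\frac12$. The value proved here is much smaller.

If Eve's channel may vary arbitrarily with $i$, she can observe the first $\min\{L,\lfloor B-h\rfloor\}$ bits of $\bG_iX_i$ at time $i$. So no bound like \eqref{eq:strong} holds for arbitrary nonidentical laws.

\subsection{Dependent Packets}
Because $c$ and $n_0$ do not depend on $B$, a frame of several packets can be treated as one packet. Let $\{X_i\}$ be a stationary Markov chain on $\F^B$, observed by Eve through a fixed memoryless channel. Let $\beta(g)$ be the total variation distance between the law of $(X_0,X_g)$ and the product of its marginals. For the Markov model in \cite{Hua2} with a constant parameter $\alpha$, we have $\beta(g)\le B|2\alpha-1|^g$.

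\begin{Corollary}
Take $n\ge n_0$ frames of $p$ consecutive packets, starting $p+g+1$ packets apart, and apply to them the matrices of Theorem \ref{th:main} for length $pB$. Suppose that $\xi\doteq n\beta(g)\le\frac12$ and
\[
\HH(X_1,\cdots,X_p|E_1,\cdots,E_p)-2B\ge L/n+pBn^{-c}.
\]
Then the leakage given all of Eve's observations is at most $pBn^{-1+\eta}+\xi L+h_2(\xi)$, where $h_2$ is the binary entropy function.
\end{Corollary}
\begin{IEEEproof}
Give Eve the two packets adjacent to each frame. This costs at most $2B$ bits per frame, and by the Markov property it makes her observations outside the frames irrelevant. The frames, with their side information, are within total variation $(n-1)\beta(g)$ of $n$ independent copies, to which \eqref{eq:strong} applies. Couple the two versions so that they differ with probability at most $\xi$. Conditioning on whether they differ shows that the equivocations differ by at most $\xi L+h_2(\xi)$.
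\end{IEEEproof}

\section{Construction and Analysis}\label{sec:analysis}
The construction has two stages. The first collects almost all of the entropy, but its deficiency is only small relative to its length. The second, applied repeatedly, merges $w$ blocks into one with little loss of length, and makes the deficiency of the merged block almost $w$ times smaller than that of a single input block.

We assume that $E$ has a finite alphabet. The general case follows by taking finer and finer quantizations of $E$, since quantization does not decrease $H(Z)$ and the equivocations converge.

\subsection{Preliminaries}
For random variables $X,X'$ in $W$, the Ruzsa distance is $d[X;X']\doteq\HH(X+X')-\frac12\HH(X)-\frac12\HH(X')$, computed with independent copies. Let $\mathsf U_V$ be uniform on a subspace $V$. We use four known facts, all of which can be found in \cite{GGMT}.
\begin{itemize}
\item[(F1)] $d$ is nonnegative and satisfies the triangle inequality.
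\item[(F2)] If $X,X',X''$ are independent, then $\HH(X+X'+X'')+\HH(X')\le\HH(X+X')+\HH(X'+X'')$.
\item[(F3)] (Entropic Balog--Szemer\'edi--Gowers lemma \cite[Lemma A.2]{GGMT}.) For jointly distributed $X,X'$ with sum $S$, the average over $s\sim S$ of $d[(X|S=s);(X'|S=s)]$ is at most $3\mathbb I(X;X')+2\HH(S)-\HH(X)-\HH(X')$.
\item[(F4)] (PFR theorem \cite[Theorem 1.8]{GGMT}.) For any $X,X'$ there is a subspace $V$ with $d[X;\mathsf U_V]+d[X';\mathsf U_V]\le11\,d[X;X']$, and each of the two terms is at most $6\,d[X;X']$.
\end{itemize}

For a subspace $V\subseteq W$, write $Z\bmod V$ for the source $(X\bmod V,E)$ on $W/V$, and define the nonnegative numbers
\begin{align}
a_V(Z)&\doteq\HH(X\bmod V|E),\\
b_V(Z)&\doteq\dim V-\HH(X|X\bmod V,E).
\end{align}
Both vanish exactly when Eve's posterior is always uniform on a coset of $V$, which is the linear leakage of \cite{Hua2}. Let $X_e$ denote $X$ conditioned on $E=e$. Since $\HH(X+\mathsf U_V|E)=\dim V+a_V$, we have
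\begin{equation}\label{eq:ab}
H(Z)=\dim V+a_V-b_V,\quad a_V+b_V=2\,\EE_e\,d[X_e;\mathsf U_V].
\end{equation}

Let $\pi$ be a linear map on $W$. Given $X\bmod V$ and $\pi X$, the packet lies in a known coset of $V\cap\ker\pi$. Hence
\begin{equation}\label{eq:rank}
\HH(\pi X|E)\ge\HH(\pi X|X\bmod V,E)\ge\dim\pi(V)-b_V.
\end{equation}
With $V=W$, this says that a surjective linear map does not increase deficiency.

We also use Ar\i kan's transform \cite{Arikan}. From independent copies $(X,E)$ and $(X',E')$ of $Z$, form
\begin{align}
Z^+&\doteq\big(X+X',\,(E,E')\big),\\
Z^-&\doteq\big(X',\,(X+X',E,E')\big).
\end{align}
Then $D(Z^+)+D(Z^-)=2D(Z)$, and
\begin{equation}\label{eq:order}
0\le D(Z^+)\le D(Z)\le D(Z^-)\le2D(Z).
\end{equation}
For a word $\sigma\in\{+,-\}^m$, the source $Z^\sigma$ is obtained by applying the signs from left to right.

These sources are realized on $2^m$ independent copies $(\bX,\bE)$ of $Z$ as follows. Start with $U_\emptyset=X$, and put $U_{\sigma+}=U_\sigma+U'_\sigma$ and $U_{\sigma-}=U'_\sigma$, where $U$ and $U'$ are the transforms of the two halves. This is an invertible map that only adds whole packets. Order the words of length $m$ lexicographically, with $+$ first. By induction, $Z^\sigma$ is the source $(U_\sigma,(U_{<\sigma},\bE))$, up to a relabeling of the side information.

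\subsection{From Arbitrary Leakage to Linear Leakage}
For a fixed alphabet, it is known that the limits of polarization are linear \cite{AT}. We need a speed that does not depend on the alphabet.

\begin{Theorem}\label{th:polar}
Let $c_0=2^{-15}$. For every source $Z$ on $W$ and every $m\ge0$, there are subspaces $V_\sigma$ such that
\begin{equation}
2^{-m}\sum_{|\sigma|=m}\big(a_{V_\sigma}(Z^\sigma)+b_{V_\sigma}(Z^\sigma)\big)\le2^{-c_0m}\dim W.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
We use a square-root potential, as is done for scalar sources in \cite{BGNRS}. Let
\[
\Phi(Z)\doteq\min_V\big(\sqrt{a_V}+\sqrt{b_V}\big),\qquad \Delta\doteq H(Z^+)-H(Z).
\]
The first step is the conditional form of PFR from \cite[Corollary 5.5]{ASSV}. We have $\Delta=\EE_{e,e'}\,d[X_e;X_{e'}]$ for independent $e,e'$. Choose $e_0$ with $\EE_e\,d[X_e;X_{e_0}]\le\Delta$, and then $e_1$ with $d[X_{e_1};X_{e_0}]\le\Delta$. By (F4), some $V$ has $d[X_{e_0};\mathsf U_V]\le6\Delta$. By (F1) and \eqref{eq:ab}, $a_V+b_V\le14\Delta$. Therefore
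\begin{equation}\label{eq:PhiDelta}
\Phi(Z)^2\le28\Delta.
\end{equation}

Now let $V$ attain $\Phi\doteq\Phi(Z)$. Write $a,b$ and $a^\pm,b^\pm$ for the values of $a_V,b_V$ at $Z$ and $Z^\pm$. Conditioning on $X+X'$ is finer than conditioning on $(X+X')\bmod V$, so the chain rule gives $a^++a^-\le2a$. Then \eqref{eq:ab} gives $b^++b^-\le2b$ and
\[
(a^+-a^-)-(b^+-b^-)=H(Z^+)-H(Z^-)=2\Delta.
\]
If $\Phi=0$, then $\Phi(Z^\pm)=0$. Otherwise, one of $|a^+-a^-|$ and $|b^+-b^-|$ is at least $\Delta\ge\Phi^2/28>0$.

For $x,y\ge0$ with $x+y\le2u$ and $u>0$,
\[
\Big(\frac{\sqrt x+\sqrt y}2\Big)^2=\frac{x+y}2-\frac{(\sqrt x-\sqrt y)^2}4\le u-\frac{(x-y)^2}{16u},
\]
and so $\frac12(\sqrt x+\sqrt y)\le\sqrt u-(x-y)^2/(32u^{3/2})$. Apply this to the pair with the large difference, where $u\le\Phi^2$, and apply concavity to the other pair. Since $32\cdot28^2<2^{15}$,
\begin{equation}
\tfrac12\big(\Phi(Z^+)+\Phi(Z^-)\big)\le(1-c_0)\Phi(Z).
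\end{equation}
Taking $V=\{0\}$ shows that $\Phi\le\sqrt{\dim W}$ for every source. So the average of $\Phi(Z^\sigma)$ is at most $2^{-c_0m}\sqrt{\dim W}$. Finally, if $V_\sigma$ attains $\Phi(Z^\sigma)$, then $a_{V_\sigma}+b_{V_\sigma}\le\Phi(Z^\sigma)^2\le\sqrt{\dim W}\,\Phi(Z^\sigma)$.
\end{IEEEproof}

One consequence is that a linear bound on deficiency only needs to be checked on subspaces. Doubling arguments of this kind were used by Lau and Nair \cite{LN}.

\begin{Lemma}\label{le:extremal}
Let $G$ be a linear map on $W^w$ and let $g\ge0$. Suppose that $\rank G-\dim G(V^w)\le g\codim V$ for every subspace $V\subseteq W$. Then for $w$ independent copies $(\bX,\bE)$ of any source $Z$ on $W$,
\[
F(Z)\doteq\rank G-\HH(G\bX|\bE)\le gD(Z).
\]
\end{Lemma}
\begin{IEEEproof}
Let $(\bX',\bE')$ be an independent copy of $(\bX,\bE)$. By the chain rule, and since further conditioning reduces entropy,
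\begin{align*}
2\HH(G\bX|\bE)\ge{}&\HH(G(\bX+\bX')|\bE,\bE')\\
&+\HH(G\bX'|\bX+\bX',\bE,\bE').
\end{align*}
That is, $2F(Z)\le F(Z^+)+F(Z^-)$. Hence $F(Z)$ is at most the average of $F(Z^\sigma)$ over $|\sigma|=m$. By \eqref{eq:rank} for the subspace $V_\sigma^w$, and then \eqref{eq:ab},
\begin{align*}
F(Z^\sigma)&\le g\codim V_\sigma+wb_{V_\sigma}\\
&\le gD(Z^\sigma)+ga_{V_\sigma}+wb_{V_\sigma}.
\end{align*}
Average over $\sigma$, use Theorem \ref{th:polar}, and let $m\to\infty$.
\end{IEEEproof}

\subsection{First Stage: Collecting the Entropy}
The users know neither the subspaces $V_\sigma$ nor their dimensions. We use the staircase arrangement of Hassani and Urbanke \cite{HU}, with their Reed--Solomon code replaced by a matrix that is good for all products of subspaces.

\begin{Lemma}\label{le:stair}
Let $N=2^m$, $J=N^2-N+1$ and $1\le\ell\le NB$. There is a surjective linear map $G:(\F^B)^{N^3}\to\F^{J\ell}$ such that for $N^3$ independent copies of any source $Z$ on $\F^B$,
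\begin{equation}
\HH(G\bX|\bE)\ge J\big(\min\{\ell,NH(Z)\}-3BN^{1-c_0}\big).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We first find a surjective $P\in\F^{\ell\times NB}$ such that
\begin{equation}\label{eq:P}
\dim P(V)\ge\min\{\ell,\dim V\}-2B\sqrt N
\end{equation}
for every product $V=V_1\times\cdots\times V_N$ of subspaces of $\F^B$. The space $\F^p$ has at most $4\cdot2^{t(p-t)}$ subspaces of dimension $t$. So a uniform $p\times q$ matrix with $p\le q$ has rank at most $p-t$ with probability at most $4\cdot2^{t(p-t)-tq}\le4\cdot2^{-t^2}$. There are at most $2^{NB^2}$ products $V$. With $t=\lceil2B\sqrt N\rceil$, a uniform $P$ violates \eqref{eq:P} with probability at most $4\cdot2^{-3NB^2}<1$. Replacing redundant rows by new independent rows makes $P$ surjective. This only shrinks its kernel, and so preserves \eqref{eq:P}.

Split the packets into $N^2$ blocks of $N$, and transform each block. Let $U_{t,j}$ be the $j$th output of block $t$. For $u=N+1,\cdots,N^2+1$, put
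\[
K_u\doteq P(U_{u-1,1},U_{u-2,2},\cdots,U_{u-N,N}).
\]
Let $G\bX$ be the list of these $J$ vectors. No $U_{t,j}$ is used twice, so $G$ is surjective.

Let $\mathcal F_u$ consist of $\bE$ and all $U_{t,j}$ with $t+j<u$. It determines $K_{u'}$ for $u'<u$, and hence $\HH(G\bX|\bE)\ge\sum_u\HH(K_u|\mathcal F_u)$. The $N$ arguments of $K_u$ come from different blocks. Within each of these blocks, $\mathcal F_u$ contains exactly the preceding outputs and Eve's observations. So the arguments are independent copies of the $N$ sources $Z^\sigma$, one for each $\sigma$.

Take $V=\prod_\sigma V_\sigma$ from Theorem \ref{th:polar}. By \eqref{eq:ab}, $\dim V\ge NH(Z)-\sum_\sigma a_{V_\sigma}$. By \eqref{eq:rank} and \eqref{eq:P},
\begin{align*}
\HH(K_u|\mathcal F_u)\ge{}&\min\{\ell,NH(Z)\}-2B\sqrt N\\
&-\sum_\sigma(a_{V_\sigma}+b_{V_\sigma}).
\end{align*}
The last sum is at most $BN^{1-c_0}$, and $\sqrt N\le N^{1-c_0}$.
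\end{IEEEproof}

\subsection{Second Stage: Removing the Deficiency}
We split the deficiency of a source into a part located in a small quotient space and a part that is spread out. Plain XOR removes the second part, and a random subcode removes the first.

Fix $\lambda=2^{-13}$ and $d_0=2^{21}$. Call a source $Y$ on a space $V$ \emph{spread} if
\begin{equation}
D(Y\bmod V')\le\lambda\dim(V/V')
\end{equation}
for all subspaces $V'\subseteq V$. This is an entropy version of the notion used in \cite{KM}.

\subsubsection{Spread sources}
The next lemma is a counterpart, for high entropy and with side information, of the theorem of Cohen and Zakharov \cite{CZ} on moderate doubling. The use of four copies together with (F3) follows \cite{GGMT} and \cite{CZ}.

\begin{Lemma}\label{le:spread}
If $Y^\tau$ is spread for all words with $0\le|\tau|\le d_0$, then $D(Y^+)\le2\lambda D(Y)$.
\end{Lemma}
\begin{IEEEproof}
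For any source $Y$ on $V$, let $f(Y)\doteq D(Y^+)$. Take four independent copies $(X_j,E_j)$ of $Y$, and put
\begin{gather*}
\Omega\doteq(X_1+X_2+X_3+X_4,\,E_1,\cdots,E_4),\\
S_1\doteq X_3+X_4,\quad S_2\doteq X_2+X_4,\quad S_3\doteq X_2+X_3.
\end{gather*}
Then $Y^{+-}=(S_1,\Omega)$ and $Y^{-+}=(S_2,(S_1,\Omega))$. By the symmetry among the copies, the three entropies $\HH(S_j|\Omega)$ are equal, and the three pairwise mutual informations given $\Omega$ have a common value
\[
I=D(Y^{-+})-D(Y^{+-})\ge0.
\]
It follows that $f(Y^+)+f(Y^-)=2f(Y)+I$. The same identity for $Y^+$ and $Y^-$, with their own nonnegative $I$, and \eqref{eq:order} give
\begin{equation}\label{eq:four}
\sum_{|\tau|=2}f(Y^\tau)\ge4f(Y)+2I,\qquad D(Y^{-+})\ge f(Y).
\end{equation}

Next we show that if $Y^{-+}$ is spread, then
\begin{equation}\label{eq:end}
f(Y^{-+})\le\lambda D(Y^{-+})+33I.
\end{equation}
Let $A_\omega$ denote $S_2$ conditioned on $(S_1,\Omega)=\omega$. Apply (F3) to $S_2$ and $S_3$, whose sum is $S_1$, conditionally on $\Omega$. Given $S_1$, the variable $S_3$ is a translate of $S_2$, so the result is $\EE_\omega\,d[A_\omega;A_\omega]\le3I$.

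Fix a value $\omega'$, and let $A'$ be an independent copy of $A_{\omega'}$. By (F4) and \eqref{eq:ab}, there is a subspace $V'$ for which $a'\doteq a_{V'}(A')$ and $b'\doteq b_{V'}(A')$ satisfy $a'+b'\le11\,d[A';A']$. Since $\HH(A'+\mathsf U_{V'})-\HH(A')=b'$, (F2) gives, for each $\omega$,
\[
\HH(A_\omega+\mathsf U_{V'})\le\HH(A_\omega+A'+\mathsf U_{V'})\le\HH(A_\omega+A')+b'.
\]
Average over $\omega$, and then use spreadness and \eqref{eq:ab}:
\begin{align*}
&\dim V-\EE_\omega\HH(A_\omega+A')\le D(Y^{-+}\bmod V')+b'\\
&\qquad\le\lambda\big(\dim V-\HH(A')+a'-b'\big)+b'\\
&\qquad\le\lambda\big(\dim V-\HH(A')\big)+11\,d[A';A'].
\end{align*}
Averaging over $\omega'$ proves \eqref{eq:end}.

Define $\rho_0=1$ and $\rho_{t+1}=\rho_t/(1+(\rho_t-\lambda)/66)$. This sequence decreases and stays at least $\lambda$. We claim that $f(Y)\le\rho_tD(Y)$ whenever $Y^\tau$ is spread for all $|\tau|\le2t$. For $t=0$ this is \eqref{eq:order}.

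For the step from $t$ to $t+1$, the claim applies to the four sources $Y^\tau$ with $|\tau|=2$. For $Y^{-+}$, take $\frac{31}{33}$ of that bound plus $\frac2{33}$ of \eqref{eq:end}. The four deficiencies add up to $4D(Y)$, so
\[
\sum_{|\tau|=2}f(Y^\tau)\le4\rho_tD(Y)-\tfrac2{33}(\rho_t-\lambda)D(Y^{-+})+2I.
\]
On comparing with \eqref{eq:four}, the terms $2I$ cancel, and we obtain $f(Y)\le\rho_{t+1}D(Y)$.

As long as $\rho_t\ge2\lambda$, we have $1/\rho_{t+1}\ge1/\rho_t+1/132$. Since $d_0/2\ge66/\lambda$, it follows that $\rho_{d_0/2}\le2\lambda$.
\end{IEEEproof}

\subsubsection{Making a source spread}
Given a source $Z$ on $W$ and a subspace $V$, fix a complement of $V$. Let $Z_V$ be the source on $V$ whose packet is the $V$-component of $X$ and whose side information is $(X\bmod V,E)$. We write $Z_V^\sigma$ for $(Z_V)^\sigma$.

\begin{Lemma}\label{le:regular}
For every source $Z$ and integer $M\ge0$, there is a subspace $V$ such that $\codim V\le2\cdot4^MD(Z)/\lambda$, $D(Z_V)\le D(Z)$, and $Z_V^\sigma$ is spread for all $|\sigma|\le M$.
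\end{Lemma}
\begin{IEEEproof}
For a word $\sigma$, consider the transform of $2^{|\sigma|}$ copies of $Z$. Put $\mathcal F\doteq(U_{<\sigma},\bE)$, and let $k_\sigma$ be the number of words $\tau\ge\sigma$ of the same length. Summing over these words, define
\begin{align*}
Q_\sigma(V)&\doteq\sum_{\tau\ge\sigma}D(Z_V^\tau)\\
&=k_\sigma\dim V-\HH(U_{\ge\sigma}|\mathcal F,\bX\bmod V),
\end{align*}
where the reduction modulo $V$ applies to every packet.

Let $V'\subseteq V$ and $v=\dim(V/V')$. Given $U_{<\sigma}$, knowing $\bX\bmod V'$ is equivalent to knowing $U_{\ge\sigma}\bmod V'$. Hence
\begin{align}
&Q_\sigma(V)-Q_\sigma(V')\notag\\
&\quad=k_\sigma v-\HH(U_{\ge\sigma}\bmod V'|\mathcal F,\bX\bmod V)\notag\\
&\quad\ge v-\HH(U_\sigma\bmod V'|\mathcal F,\bX\bmod V)\notag\\
&\quad=D(Z_V^\sigma\bmod V')\ge0.\label{eq:Q}
\end{align}
The inequality holds because each $U_\tau\bmod V'$ has at most $2^v$ possible values given $\bX\bmod V$.

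Choose $V$ to minimize $\sum_{|\sigma|\le M}Q_\sigma(V)+\lambda\codim V$. Comparing $V$ with $V'$ and using \eqref{eq:Q} gives $\sum_{|\sigma|\le M}D(Z_V^\sigma\bmod V')\le\lambda v$. So every $Z_V^\sigma$ is spread. Comparing $V$ with $W$ gives
\[
\lambda\codim V\le\sum_{|\sigma|\le M}Q_\sigma(W)\le\sum_{j=0}^M4^jD(Z)\le2\cdot4^MD(Z).
\]
Finally, $D(Z_V)=Q_\emptyset(V)\le Q_\emptyset(W)=D(Z)$ by \eqref{eq:Q}.
\end{IEEEproof}

\subsubsection{The merging map}
Let $C_1\doteq2\cdot4^{d_0}/\lambda$.

\begin{Lemma}\label{le:merge}
Let $B\ge1$, $w=2^m$, and let $r$ be an integer with $4\le r\le w$. There is a surjective linear map $G:(\F^B)^w\to\F^{B'}$, with
\begin{equation}
B'\ge\big(1-w^{-1/6}-r/w\big)wB,
\end{equation}
such that for $w$ independent copies of any source $Z$ on $\F^B$ with $D(Z)\le B/(C_1w^3)$,
\begin{equation}
B'-\HH(G\bX|\bE)\le5D(Z)/r.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
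Let $W=\F^B$, and identify the linear functionals on $W^w$ with $(W^*)^w$. We first choose a linear map $\Theta:(W^*)^w\to\F^{rB}$ such that
\begin{equation}\label{eq:Theta}
\dim(\ker\Theta\cap\mathcal A^w)\le\frac4r\dim\mathcal A
\end{equation}
for every subspace $\mathcal A\subseteq W^*$ with $\dim\mathcal A\le B/w$. This is the usual counting argument for dimension expanders (cf. \cite{GRX}). Let $1\le j\le B/w$ and $t=\lfloor4j/r\rfloor+1$, so that $j<tr/4$. There are at most $2^{jB}$ subspaces $\mathcal A$ of dimension $j$. Each $\mathcal A^w$ has at most $2^{twj}\le2^{tB}$ linearly independent $t$-tuples. A uniform $\Theta$ annihilates a given tuple with probability $2^{-trB}$. The product of these three numbers is at most $2^{-trB/2}\le2^{-2B}$. So \eqref{eq:Theta} fails with probability at most $B2^{-2B}<1$.

Let $\mathcal S$ be the set of words of length $m$ with at least $m/4$ plus signs. By Hoeffding's inequality, $|\mathcal S|\ge(1-e^{-m/8})w\ge(1-w^{-1/6})w$. Let $\mathcal C$ be the space of functionals that lie in $\ker\Theta$ and depend only on $U_{\mathcal S}\doteq(U_\sigma)_{\sigma\in\mathcal S}$. Then $B'\doteq\dim\mathcal C\ge(|\mathcal S|-r)B$. Let $G$ evaluate a basis of $\mathcal C$. This map does not depend on the source.

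Now fix $Z$, and take $V$ from Lemma \ref{le:regular} with $M=m+d_0$. Then $\codim V\le C_1w^2D(Z)\le B/w$. Let $\mathcal C'\doteq\mathcal C\cap(V^\perp)^w$, and let $G'$ evaluate a basis of $\mathcal C'$. The vector $G'\bX$ is a function of $G\bX$, and also a function of $\bX\bmod V$. Hence
\begin{equation}\label{eq:split}
\HH(G\bX|\bE)\ge\HH(G'\bX|\bE)+\HH(G\bX|\bX\bmod V,\bE).
\end{equation}

For the first term, regard $G'$ as a map on $(W/V)^w$. For a subspace $V_1\supseteq V$, the rank that $G'$ loses on restriction to $(V_1/V)^w$ is $\dim(\mathcal C\cap(V_1^\perp)^w)$. By \eqref{eq:Theta}, this is at most $\frac4r\codim V_1$. Lemma \ref{le:extremal}, applied to $Z\bmod V$, and $D(Z\bmod V)\le D(Z)$ give
\begin{equation}\label{eq:first}
\HH(G'\bX|\bE)\ge\dim\mathcal C'-4D(Z)/r.
\end{equation}

For the second term, Lemma \ref{le:spread} applies to every $Z_V^\tau$ with $|\tau|\le m$. So each plus sign multiplies the deficiency by at most $2^{-12}$, and each minus sign by at most $2$. For $\sigma\in\mathcal S$,
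\[
D(Z_V^\sigma)\le2^{-3m}2^mD(Z_V)\le D(Z)/w^2.
\]
By the chain rule, with each $U_\sigma$ conditioned on all of $U_{<\sigma}$,
\[
\HH(U_{\mathcal S}|\bX\bmod V,\bE)\ge|\mathcal S|\dim V-D(Z)/w.
\]
Write $G\bX=\pi U_{\mathcal S}$ with $\pi$ linear. The map $\bX\mapsto U_{\mathcal S}$ sends $V^w$ onto $V^{\mathcal S}$. So $\pi(V^{\mathcal S})=G(V^w)$, which has dimension $B'-\dim\mathcal C'$. Applying \eqref{eq:rank} to the source $(U_{\mathcal S},(\bX\bmod V,\bE))$ and the subspace $V^{\mathcal S}$ gives
\begin{equation}\label{eq:second}
\HH(G\bX|\bX\bmod V,\bE)\ge B'-\dim\mathcal C'-D(Z)/w.
\end{equation}
The lemma follows from \eqref{eq:split}--\eqref{eq:second} and $r\le w$.
\end{IEEEproof}

\subsection{Combining the Two Stages}
\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Define the constants
\[
k=\frac5{c_0},\quad s=3k+1,\quad T=\Big\lceil\frac{3s}\eta\Big\rceil,\quad c=\frac{\eta}{5(s+T)}.
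\]
Let $w$ be the largest power of two with $w^{s+T}\le n$, so that $n<(2w)^{s+T}$. Put
\[
N=w^k,\quad r=\lceil w^{1-\eta/3}\rceil,\quad\delta=w^{-\eta/4},\quad R=\frac L{nB},
\]
and $\gamma=w^{-1/6}+r/w\le3w^{-\eta/3}$. Taking $n_0$ large, depending only on $\eta$, we have $w\ge3C_1$, $5\le r\le w$, and
\begin{equation}\label{eq:large}
T\gamma+2/w\le\delta,\qquad3\delta\le(2w)^{-\eta/5}\le n^{-c}.
\end{equation}

If $R>1-2\delta$, let $K$ be any $L$ of the $nB$ input bits. Then $\epsilon_n^{(L)}\ge nH(Z)-2\delta nB$, which gives \eqref{eq:weak}, and no source satisfies the hypothesis of \eqref{eq:strong}. So assume $R\le1-2\delta$, and put
\[
\ell=\lceil(R+\delta)NB\rceil\le(R+2\delta)NB\le NB.
\]

\emph{Construction.} Form $q=\lfloor n/(N^3w^T)\rfloor$ groups of $N^3w^T$ packets, and ignore the rest. Here $w\le q\le2^{s+T}w$. In each group, apply Lemma \ref{le:stair} to obtain $w^T$ blocks of length $B_0=J\ell$. Then run $T$ rounds. Round $t$ applies Lemma \ref{le:merge}, with $B_{t-1}$ in place of $B$, to disjoint sets of $w$ blocks, and produces blocks of length $B_t\ge(1-\gamma)wB_{t-1}$. The blocks after round $t$, each with Eve's observations of its packets, are independent copies of one source $Z_t$. The key is the first $L$ bits of the $q$ final blocks. All steps are linear, so the key has the form \eqref{eq:key}.

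To see that there are enough bits, let $J'=qw^TJ$. Then $(1-2/w)n\le J'N\le n$. By \eqref{eq:large} and $R+\delta\le1$,
\[
qB_T\ge(1-T\gamma)J'\ell\ge(1-\delta)(R+\delta)nB\ge L.
\]
The only random choices are $P$ and the $T$ maps $\Theta$. Since $B_t\ge B_0\ge N$, their failure probabilities tend to zero as $n\to\infty$. The rest of the construction is linear algebra of polynomial size.

\emph{Proof of \eqref{eq:weak}.} The first stage outputs $J'\ell$ bits, where $L\le J'\ell\le L+2\delta nB$. Since $N^{-c_0}=w^{-5}$, their equivocation is at least
\[
\min\{L,nH(Z)\}-(2/w+3w^{-5})nB.
\]
The key is the image of these bits under a surjective linear map, which removes at most $J'\ell-L$ bits of entropy. The total loss is at most $3\delta nB\le Bn^{1-c}$.

\emph{Proof of \eqref{eq:strong}.} The hypothesis and \eqref{eq:large} give $NH(Z)\ge\ell$. By Lemma \ref{le:stair} and $\ell\ge\delta NB$,
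\[
D(Z_0)\le3JNBw^{-5}\le\frac{3B_0}{\delta w^5}\le\frac{B_0}{C_1w^3}.
\]
So Lemma \ref{le:merge} applies in the first round. A round does not decrease the length and does not increase the deficiency, so the lemma applies in every round. Since $D(Z_0)\le N^3B$, and truncation does not increase deficiency,
\begin{align*}
L-\epsilon_n^{(L)}&\le qD(Z_T)\le qN^3B(5/r)^T\\
&\le2^{s+T}5^TB\,w^{s-T(1-\eta/3)}.
\end{align*}
Multiply by $n^{1-\eta}/B$ and use $n<(2w)^{s+T}$. The result is at most
\[
4^{s+T}5^Tw^{(2-\eta)s-2\eta T/3}\le4^{s+T}5^Tw^{-\eta s}.
\]
This is at most one after a last increase of $n_0$, again depending only on $\eta$.
\end{IEEEproof}

\section{Comparison with Earlier Methods}\label{sec:comparison}

\subsection{Using a time-invariant accumulator}
The closest earlier work is that of Dodis, Guo, Stephens-Davidowitz and Xie \cite{DGSX} on the update $K\leftarrow\mathbf AK+X_i$ with $L=B$. Plain XOR is the case $\mathbf A=\mathbf I$. For i.i.d. packets of min-entropy $h>0$, they show that $K$ becomes nearly uniform after $\tilde O(B^2(h+1)/h^2)$ packets if $\mathbf A$ has no nontrivial invariant subspace.

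An elementary argument shows that such a rule may gain only one bit per packet. Choose spaces of row vectors $F_0\subset F_1\subset\cdots\subset F_B$ with $\dim F_j=j$ and $F_j\mathbf A\subseteq F_{j+1}$. This is possible by induction, since $F_{j-1}\mathbf A\subseteq F_j$ implies $\dim(F_j+F_j\mathbf A)\le j+1$. For an integer $h\le B-n$, let $X$ be uniform and let Eve see $vX$ for all $v\in F_{B-h}$. Then $H(Z)=h$, and Eve knows $vK$ for all $v\in F_{B-h-n+1}$. Hence $\epsilon_n^{(B)}\le h+n-1$.

For sources with $H(Z)\ge B/2$ and large $B$, the comparison is as follows.
\begin{itemize}
\item To give a $B$-bit key an equivocation of $0.99B$, every rule $K\leftarrow\mathbf AK+X_i$ needs $\Omega(B)$ packets, and plain XOR may never succeed. Theorem \ref{th:main} needs a constant number.
\item With $B^{1+o(1)}$ packets, Theorem \ref{th:main} gives vanishing leakage for a key of $0.49nB$ bits. The key in \cite{DGSX} has $B$ bits.
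\end{itemize}
On the other hand, the rule in \cite{DGSX} is explicit and much cheaper.

\subsection{Using universal codes or extractors}
\begin{itemize}
\item Universal linear codes based on types \cite{Csiszar} and universal polar codes \cite{HU} are analyzed for a fixed alphabet. Polar codes with a polynomial gap to capacity over general alphabets \cite{GV} are designed for a known source.
\item A seed can be removed by using each of its values on a different block \cite{Cheraghchi}. But an extractor for inputs of deficiency $\Omega(B)$ has $\Omega(B)$ seed values \cite{RT}, so this route needs $\Omega(B)$ packets.
\item The PFR theorem has been used to build linear condensers for a single weak source \cite{LZ}, \cite{Li}. These produce several candidate outputs or use a short seed, and they do not aim at extracting all of the entropy. It has also been used to prove polarization for binary Reed--Muller codes \cite{ASSV}.
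\item Nonlinear seedless extractors can extract almost all of the min-entropy of independent sources \cite{KRVZ}, \cite{Li}, and Theorem \ref{th:converse} does not apply to them. Corollary \ref{co:minimax} is a statement about additive rules.
\end{itemize}

\section{Conclusion}
For i.i.d. packets and observations, fixed public weights allow packet addition to collect all but $Bn^{1-c}$ bits of the best possible equivocation, whatever Eve's channel is and however long the packets are. At a fixed rate below capacity, and for $n$ up to order $B$, the least worst-case leakage of an additive rule is $Bn^{-1+o(1)}$ bits. The result is not yet a practical design, since $n_0$ is enormous, $c$ is tiny, and the matrices are sampled rather than explicit. It remains open whether $c$ can approach $\frac12$, whether uniformly random $\bG_i$ perform as well as the layered ones used here, and whether \eqref{eq:weak} extends to independent packets with different laws.

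\end{document}
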